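# A simpler convergence proof for the cut and branch method for probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ruszczyński's cut and branch method for probabilistically constrained problems with finitely many scenarios, continuous data, a compact decision set and a consistent scenario order. His theorem says that, for a feasible problem and any valid lifting of the cover inequalities, the method reaches an optimal solution in finitely many iterations. We prove it from a single one-line lemma, which supplies both the cut and the branching variable. The proof needs no separation argument and no rounding. It also shows that one test in the method can be deleted, after which $2N+1$ master problems suffice for $N$ scenarios. An example shows that the original method may need exponentially many.

**Key words.** stochastic programming – probabilistic constraints – induced covers – finite convergence

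## 1. Introduction

A probabilistic constraint allows a decision to fail, provided that failure is sufficiently unlikely. When the distribution is finite, choosing where to fail is a combinatorial problem.

Let $\xi^1,\dots,\xi^N$ be scenarios with probabilities $p_1,\dots,p_N$. For a subset $E$ of $\mathcal N=\{1,\dots,N\}$ write $\mathbb P(E)=\sum_{i\in E}p_i$. A decision $x=(x^1,\dots,x^N)$ belongs to a set $X\subseteq(\mathbb R^n)^N$, which also expresses any information restrictions, such as $x^1=\dots=x^N$. Given a function $g$ with values in $\mathbb R^m$, the decision fails on the set

$$I(x)=\{i\in\mathcal N:\ g(x^i,\xi^i)\not\ge 0\}.$$

For a level $\alpha\in(0,1)$ the problem is

$$\min\ f(x)\quad\text{subject to}\quad \mathbb P(I(x))\le\alpha,\quad x\in X. \tag{1}$$

As in [11], $X$ is compact, and $f$ and all $g(\cdot,\xi^i)$ are continuous. No convexity is assumed.

Such models go back to Charnes, Cooper and Symonds [2] and Prékopa [8]; see [3] for a survey. Ruszczyński [11] ordered the scenarios by difficulty and thereby connected (1) with the precedence constrained knapsack polyhedra of [1, 4, 7]. His Theorem 1 states that the resulting cut and branch method solves (1) in finitely many iterations. Later exact methods include the decomposition of Luedtke [5], the dominance-based branching of Lv, Chen, Dai and Tong [6], and the adaptive partitioning of Roland, Forel and Vidal [10], whose iteration count is linear in $N$. These are different algorithms, and the only earlier proof of Ruszczyński's theorem that we know is his own.

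That proof is already short. We keep its count of finitely many constraints and its use of the master problem as a relaxation, and we remove its two other arguments.

* **Separation.** In [11] a branching variable is obtained indirectly: if none existed, the current solution would violate the newly lifted cut. We obtain the variable directly, without mentioning any cut. The computation which shows that cover inequalities are valid does not use integrality, so it applies to the current solution too.
* **Rounding.** In [11] optimality is obtained by rounding the last solution into a mixed integer reformulation of (1). We compare the last solution directly with an arbitrary feasible decision. This also avoids a slip, since the rounded point need not be feasible.

Section 2 contains the one lemma we need. Section 3 checks that the lifting tests of [11], one of them after a small correction, produce the valid inequalities that the method requires. The theorem is proved in section 4, which depends only on section 2. Section 5 illustrates the algorithmic effect of the simplification.

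For a partial order $\preceq$ on $\mathcal N$, we write $\mathcal M(I)$ for the set of minimal elements of $I$, and

$$A_i=\{j\in\mathcal N: i\preceq j\},\qquad A(C)=\bigcup_{i\in C}A_i .$$

## 2. Consistent orders and induced covers

The definitions below are those of [11], in the present notation.

**Definition 1.** *The order $\preceq$ is* consistent *with (1) if to each $x\in X$ there corresponds $\bar x\in X$ with*

$$f(\bar x)\le f(x),\qquad \mathbb P(I(\bar x))\le \mathbb P(I(x)),\qquad A(I(\bar x))=I(\bar x).$$

Fix such an order; equality is always one. Put $B_0=[0,1]^N$ and

$$S_0=\Big\{z\in\mathbb R^N:\ \sum_{i\in\mathcal N}p_iz_i\le\alpha,\quad z_i\le z_j\text{ whenever }i\preceq j\Big\}.$$

An inequality is called *valid* if it holds on $S_0\cap\{0,1\}^N$.

**Definition 2.** *An* induced cover *is a set $C\subseteq\mathcal N$ with $\mathbb P(A(C))>\alpha$.*

**Lemma 1.** *If $C$ is an induced cover and $z\in S_0\cap B_0$, then $z_b<1$ for some $b\in C$.*

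*Proof.* Otherwise $z=1$ on $C$, hence on $A(C)$, and $\sum_i p_iz_i\ge\mathbb P(A(C))>\alpha$. □

For binary $z$, the lemma is the known validity of the cover inequality $\sum_{i\in C}z_i\le|C|-1$, with its usual proof [1, 11]. We shall also use it for fractional $z$.

## 3. Lifting

The method may enlarge the left side of a cover inequality in any way that preserves validity. For completeness, we verify that the three tests of [11, section 4] can serve this purpose.

Let $\sum_{i\in C}z_i\le\beta$ be valid, let $s\notin C$, and put $J=C\cup\{s\}$. Each test *admits* certain sets $V$ with $s\in V\subseteq J$, and it adds $z_s$ to the inequality if no admitted set has more than $\beta$ elements.

The exact test [11, (36)–(38)] admits $V$ when $\mathbb P(A(V))\le\alpha$. The other two use binomial moments, following Prékopa [9]. To describe them together, fix $D\subseteq\mathcal N$ and put

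$$A_i'=A_i\setminus D,\qquad \delta_i=\mathbb P\big(A_i'\setminus A(J\setminus\{i\})\big).$$

The set $V$ is admitted when there are $q_1,\dots,q_{|J|}\ge0$ with

$$\begin{gathered}
\sum_t q_t+\mathbb P(A(V)\cap D)\le\alpha,\qquad \sum_t tq_t=\sum_{i\in V}\mathbb P(A_i'),\\
\sum_t\binom t2q_t=\sum_{i,j\in V,\ i<j}\mathbb P(A_i'\cap A_j'),\qquad q_1\ge\sum_{i\in V}\delta_i .
\end{gathered}\tag{2}$$

Taking $D=\emptyset$ and omitting the last inequality gives [11, (41)–(47)].

For the clustered test [11, (48)–(57)], $J$ is partitioned into clusters $J_l$ whose cores $\bigcap_{i\in J_l}A_i$ are nonempty and miss every $A_j$ with $j\in J\setminus J_l$. Take $D$ to be the union of the cores. They are disjoint, and $A_i\cap D$ is the core of the cluster of $i$, so (2) becomes that test.

One correction is involved. In [11], $\delta_i$ is defined with $A_i$ in place of $A_i'$. This matters only for a singleton cluster, whose core is then counted twice. For instance, if the order is equality and all $p_i>0$, the printed constraints (50) and (56) admit no nonempty set. We use the value of $\delta_i$ given above.

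**Proposition 1.** *For the exact test, and for test (2) with any $D$, with or without its last inequality, acceptance of $s$ implies that $\sum_{i\in J}z_i\le\beta$ is valid.*

*Proof.* Let $z\in S_0$ be binary. We may assume $z_s=1$, and it suffices to show that $V=\{i\in J:z_i=1\}$ is admitted. Lemma 1 gives $\mathbb P(A(V))\le\alpha$, which settles the exact test.

For (2), let $\nu$ be the number of sets $A_i'$, $i\in V$, that contain a random scenario, and put $q_t=\mathbb P(\nu=t)$. The first left side is $\mathbb P(A(V))$. The two equations compute $\mathbb E\nu$ and $\mathbb E\binom\nu2$ by linearity. The events defining $\delta_i$, $i\in V$, are disjoint and imply $\nu=1$, which gives the last inequality. □

## 4. Convergence of the cut and branch method

By compactness, choose $d^i\in\mathbb R^m$ with $g(x^i,\xi^i)+d^i\ge0$ for all $x\in X$. The method of [11] runs as follows.

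**Step 0.** Start from $k=0$, the sets $S_0$ and $B_0$ above, and any $L_0\subseteq\mathcal N$.

**Step 1.** Find an optimal solution $(\hat x^k,\hat z^k)$ of the master problem

$$\begin{aligned}
\min\quad & f(x)\\
\text{subject to}\quad & g(x^i,\xi^i)+d^iz_i\ge0,\quad i\in L_k,\\
& x\in X,\quad z\in S_k\cap B_k .
\end{aligned}\tag{3}$$

**Step 2.** Put $I_k=I(\hat x^k)$ and $M_k=\mathcal M(I_k)$. Stop if $\mathbb P(I_k)\le\alpha$.

**Step 3.** Select an induced cover $C_k\subseteq M_k$.

**Step 4.** Lift it to a set $\hat C_k$, with $C_k\subseteq\hat C_k\subseteq M_k$, for which the following inequality is valid:

$$\sum_{i\in\hat C_k}z_i\le|C_k|-1. \tag{4}$$

**Step 5.** Obtain $S_{k+1}$ by adding (4) to the constraints of $S_k$.

**Step 6.** If $M_k\subseteq L_k$ and $\hat z^k\in S_{k+1}$, select $b\in M_k$ with $0<\hat z^k_b<1$, and obtain $B_{k+1}$ by adding the condition $z_b\in\{0,1\}$ to $B_k$. Otherwise keep $B_{k+1}=B_k$.

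**Step 7.** Take any $L_{k+1}$ with $L_k\cup M_k\subseteq L_{k+1}\subseteq\mathcal N$, and return to Step 1 with $k+1$ in place of $k$.

(Step 4 of [11] calls $\hat C_k$ a $|C_k|$-cover. The right side used there, both in lifting and in Step 5, is $|C_k|-1$, as in (4).)

**Theorem 1** (Ruszczyński [11]). *Let (1) be feasible, with $X$ compact and $f$, $g(\cdot,\xi^i)$ continuous, and let $\preceq$ be consistent. Whatever choices are made, every step can be executed, and after finitely many iterations the method stops with $\hat x^k$ optimal for (1).*

*Proof.* *Steps 1 and 2.* Let $x$ be feasible for (1). Take $\bar x$ from Definition 1, and let $\bar z$ be the indicator vector of $I(\bar x)$. Then $\bar z$ is a binary point of $S_0$, so it satisfies every cut and every integrality condition. By the choice of the $d^i$, the pair $(\bar x,\bar z)$ is feasible for every master problem. Thus (3) has a solution, by compactness, and

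$$f(\hat x^k)\le f(\bar x)\le f(x).$$

The stopping test says that $\hat x^k$ is feasible for (1). When it is passed, $\hat x^k$ is therefore optimal.

*Steps 3–6.* If the test is not passed, then $M_k$ is an induced cover, because $A(M_k)\supseteq I_k$. So Step 3 is possible, and Lemma 1 allows $\hat C_k=C_k$ in Step 4. The same lemma gives $b\in M_k$ with $\hat z^k_b<1$. If $M_k\subseteq L_k$, then also $\hat z^k_b>0$, because $\hat x^k$ fails in scenario $b$ while constraint $b$ of (3) holds. So Step 6 is possible.

*Termination.* Each completed iteration adds a new constraint to (3). Indeed, if Steps 5 and 7 add none, then $\hat z^k\in S_{k+1}$ and $M_k\subseteq L_k$, so Step 6 adds a condition that $\hat z^k$ violates. There are only $N$ scenario constraints, $N$ integrality conditions and at most $N2^N$ inequalities of the form (4). □

The last two parts do not use feasibility of (1). For an infeasible problem, they show that an infeasible master problem is reached in finitely many iterations.

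*Remark 1.* The proof in [11] ends by rounding all positive coordinates of $\hat z^k$ up to 1. This can violate the knapsack constraint. If $g\equiv0$ and $d^i=0$, the method may stop at once with $\hat z^0=(\alpha,\dots,\alpha)$, which rounds to $(1,\dots,1)\notin S_0$. The optimality argument above makes no use of $\hat z^k$.

In [11], the existence of the branching variable is deduced from the condition $\hat z^k\in S_{k+1}$. Our proof finds the variable without that condition, so it can be dropped.

**Corollary 1.** *Under the assumptions of Theorem 1, delete the condition $\hat z^k\in S_{k+1}$ from Step 6. The method then stops at an optimal solution of (1) after solving at most $2N+1$ master problems. The same holds if, in addition, Steps 3–5 are skipped and $S_k=S_0$ throughout.*

*Proof.* The first two parts of the preceding proof still apply. Each completed iteration now adds a new scenario constraint if $M_k\not\subseteq L_k$, and a new integrality condition otherwise. There are $N$ of each. □

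This bounds the number of master problems and not the running time, since the masters are themselves mixed integer problems.

## 5. Illustration

The exponential term in the proof of Theorem 1 cannot be replaced by a polynomial. To see this, let $1\le r\le N$ and consider a single decision $x\in[0,1]^N$, common to all scenarios, with

$$f(x)=-\sum_{i}x_i^2,\qquad g(x,\xi^i)=-x_i,\qquad p_i=\frac1N,\qquad \alpha=\frac{r-1/2}{N}.$$

Take equality as the order, $d^i=1$ and $L_0=\mathcal N$.

**Proposition 2.** *On this instance, every run of the original method completes at least $\binom Nr$ iterations.*

*Proof.* The first master problem maximizes $\sum_i x_i^2$ subject to $0\le x\le z\le1$ and $\sum_i z_i\le r-\frac12$. By strict convexity, an optimal $x$ is a vertex of $\{x\in[0,1]^N:\sum_i x_i\le r-\frac12\}$. Such a vertex is either binary, or has one fractional coordinate and sum $r-\frac12$. The optimal solutions are therefore exactly the pairs $x=z$ with $r-1$ coordinates equal to 1, one equal to $\frac12$, and the rest zero. Every $r$-element set is the support of such a point.

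As long as one of these points remains feasible, Step 1 returns one of them. Let $T$ be its support. Then $I_k=M_k=T$ and $\mathbb P(T)>\alpha$. No proper subset of $T$ is an induced cover, so $C_k=\hat C_k=T$.

Among the points just described, the cut $\sum_{i\in T}z_i\le r-1$ removes exactly those with support $T$. In particular it removes $\hat z^k$, so Step 6 adds nothing. Each iteration thus eliminates only one of the $\binom Nr$ supports. □

For $N=20$ and $r=10$, the original method completes at least $184\,756$ iterations, whereas the version in Corollary 1 completes at most $40$.
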